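# ON THE NUMBER OF EVALUATIONS NEEDED TO SOLVE THE KKT CONDITIONS IN A CONVEX FAMILY OF GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium problems that are accessed through evaluations of their concatenated KKT system. The game is assumed to lie in a known family that is closed under convex combinations of costs and constraints. We show that the number of evaluations needed is controlled by the number of approximate solutions. Suppose that uniform Lipschitz, boundedness, and Slater conditions hold, and that no game in the family has more than $k$ well-separated approximate solutions of its (possibly smoothed) KKT system. Then an approximate KKT point can be found with $O(kl^2)$ evaluations times a logarithm of the tolerance and the problem constants, where $l$ is the number of variables and constraints. No monotonicity, contraction, or nonsingularity is required. The linear dependence on $k$ is optimal up to the logarithm for deterministic methods, and convexity of the family cannot be dropped. We also obtain a bound, logarithmic in the accuracy and in a condition number, for convex families satisfying the convergence conditions of Dreves, Facchinei, Kanzow, and Sagratella. Only evaluations are counted; the work between them is not claimed to be polynomial.

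**Key words.** generalized Nash equilibrium problem, KKT conditions, evaluation complexity, topological degree, shattering dimension

**AMS subject classifications.** 90C33, 90C60, 91A10, 68Q25

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), each player $\nu=1,\dots,N$ chooses $x^\nu\in\mathbb R^{n_\nu}$ in order to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0. \tag{1.1}$$

Here $x^{-\nu}$ collects the variables of the rivals, and $g^\nu$ has $m_\nu$ components. We put $n:=\sum_\nu n_\nu$, $m:=\sum_\nu m_\nu$, and $l:=n+m$. A solution is a vector $x$ whose blocks solve the $N$ problems simultaneously. Two assumptions are in force throughout.

A1. As functions of $x^\nu$, the cost $\theta_\nu$ and the components of $g^\nu$ are convex and differentiable.

A2. As functions of $x$, the maps $\nabla_{x^\nu}\theta_\nu$, $g^\nu$, and $\nabla_{x^\nu}g^\nu$ are locally Lipschitz.

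See [9] for background. Dreves, Facchinei, Kanzow, and Sagratella [8] proved global convergence of an interior-point method for the concatenated KKT conditions of (1.1) when its Newton matrices are nonsingular. Their result does not bound the effort required, and it does not cover games whose central path folds or has several branches.

Some restriction on the game is unavoidable. Exponentially many evaluations are needed for Brouwer fixed points [12], for Nash equilibria [4], and for min-max problems [6]. Bounds polynomial in the dimension and in the number of digits are known for monotone problems [15], under the Minty condition [3], and for contractions in the $\ell_\infty$- and $\ell_p$-norms [7, 11]. Each of these classes comes with an inequality that turns an evaluation into information about where a solution lies.

Our aim is to show that no such inequality has to be assumed. It suffices that the possible games form a *convex family* whose members have *few approximate solutions*. The KKT approach makes this usable for GNEPs: unlike best responses or projections, the KKT map is affine in both the costs and the constraints.

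The main result, Theorem 3.5, concerns a known convex family of $L$-Lipschitz maps on a box in $\mathbb R^l$ with sides at most $D$. The maps have nonzero degree and residual larger than $\delta$ on the boundary, where $\delta\le\varepsilon/2$. Suppose that no member has residual at most $\delta$ at more than $k$ points that are mutually more than $\varepsilon/(2L)$ apart. Then a point with residual at most $2\varepsilon$ can be found with at most

$$1+k\,l(l+2)\ln(6+6LD/\delta) \tag{1.2}$$

evaluations, which may be inexact. The number $k$ can be replaced by a Vapnik–Chervonenkis-type dimension of the solution sets. The family may be infinite-dimensional, and its members may have singular Jacobians and solutions of either index. Conversely, if a class of problems is exponentially hard and its convex hull satisfies the Lipschitz and boundary conditions, then some mixture of its members has exponentially many approximate solutions (Corollary 3.6).

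The closest earlier results are those of Chen, Li, and Yannakakis [7] and of Haslebacher, Lill, Schnider, and Weber [11]. They use Brouwer's theorem to find a point whose evaluation excludes a fixed share of the possible locations of the unique solution. We also choose evaluation points by a topological argument. With several solutions, however, an evaluation need not exclude any distant location. We therefore measure progress by the number of shattered sets. Counting shattered sets goes back to Pajor [16], attaching witnesses to them appears in [1], and the count is used as a potential in [2]. To our knowledge, its combination with degree theory and the resulting bound (1.2) are new.

As in [7, 11], only evaluations are counted. Our method needs to know the family and works with an exponentially large grid. It is not proposed as a numerical competitor to the method of [8].

Section 2 writes the KKT conditions as an equation that is affine in the data. Section 3 proves the main bound. Section 4 applies it to GNEPs, first under boundedness and Slater conditions and then under the hypotheses of [8]. Section 5 gives lower bounds.

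Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbf 1$ is the vector of ones, $\circ$ is the componentwise product, and $JT$ is the Jacobian of $T$. A box is a product of compact intervals of positive length. We write $\deg(T,\Omega)$ for the Brouwer degree of $T$ on the interior of $\Omega$ with respect to $0$; see [13]. A *$\delta$-zero* of $T$ is a point $z$ with $\|T(z)\|\le\delta$.

## 2. The KKT conditions

Let $g:=(g^\nu)_{\nu=1}^N$, and let $E(x)$ be the block diagonal matrix with blocks $\nabla_{x^\nu}g^\nu(x)\in\mathbb R^{n_\nu\times m_\nu}$. Define

$$F(x,\lambda):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N+E(x)\lambda,\qquad V(x,\lambda):=\left\|\begin{pmatrix}F(x,\lambda)\\ \min\{\lambda,-g(x)\}\end{pmatrix}\right\|.$$

The KKT conditions of all players hold exactly when $V(x,\lambda)=0$. By A1, $x$ then solves the GNEP. The method of [8] is built on the map

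$$H(x,\lambda,w):=\big(F(x,\lambda),\ g(x)+w,\ \lambda\circ w\big),\qquad \lambda,w\ge0.$$

For $\mu\in[0,1]$ we call a solution of $H(x,\lambda,w)=(0,\mu\mathbf 1,\mu\mathbf 1)$ a *$\mu$-center*.

We eliminate the last block with a standard smoothing function [10]. For $t\in\mathbb R^m$ let

$$\lambda_i(t):=\tfrac12\Big(\sqrt{t_i^2+4\mu}+t_i\Big),\qquad w_i(t):=\tfrac12\Big(\sqrt{t_i^2+4\mu}-t_i\Big).$$

This is a bijection from $\mathbb R^m$ onto $\{(\lambda,w)\ge0:\lambda\circ w=\mu\mathbf 1\}$, with inverse $t=\lambda-w$. To a game $G=(\theta_\nu,g^\nu)_{\nu=1}^N$ we attach the map

$$T_G(z):=\begin{pmatrix}F(x,\lambda(t))\\ g(x)+w(t)-\mu\mathbf 1\end{pmatrix},\qquad z=(x,t)\in\mathbb R^l. \tag{2.1}$$

Its zeros correspond to the $\mu$-centers, which for $\mu=0$ are the KKT points. Since $0\le\min\{\lambda_i(t),w_i(t)\}\le\sqrt\mu$, we have

$$V(x,\lambda(t))\le\|T_G(x,t)\|+2\sqrt\mu. \tag{2.2}$$

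A set $\mathcal G$ of games with the same dimensions is a *convex family* if it is closed under pointwise convex combinations of the data $(\theta_\nu,g^\nu)$. Since $G\mapsto T_G$ is affine, the maps $T_G$, $G\in\mathcal G$, then form a convex set.

An *evaluation* of a game at $x$ returns $\nabla_{x^\nu}\theta_\nu(x)$, $g^\nu(x)$, and $\nabla_{x^\nu}g^\nu(x)$ for all $\nu$. It therefore yields $T_G(x,t)$.

## 3. A counting method

In this section $\Omega\subseteq\mathbb R^l$ is a box with sides at most $D$, and $0<\delta\le\varepsilon/2$. A nonempty convex set $\mathcal F$ of maps $\Omega\to\mathbb R^l$ is *admissible* if every $T\in\mathcal F$ satisfies the following conditions.

F1. $T$ is Lipschitz with constant $L>0$.

F2. $\|T(z)\|>\delta$ for all $z\in\partial\Omega$.

F3. $\deg(T,\Omega)\ne0$.

### 3.1. Multiplicity and shattering

We use two measures of the size of the solution sets.

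**Definition 3.1.** Let $\mathcal E\subseteq\mathcal F$ be nonempty.

(a) The *multiplicity* $k(\mathcal E)$ is the largest number of $\delta$-zeros of a single $T\in\mathcal E$ whose mutual distances all exceed $\varepsilon/(2L)$.

(b) A finite set $S\subseteq\Omega$ is *shattered* by $\mathcal E$ if for every $A\subseteq S$ some $T\in\mathcal E$ satisfies $\|T\|\le\delta$ on $A$ and $\|T\|>\varepsilon$ on $S\setminus A$. The *dimension* $d(\mathcal E)$ is the largest size of a shattered set.

**Lemma 3.2.** *It holds that $d(\mathcal E)\le k(\mathcal E)$.*

*Proof.* Let $S$ be shattered. The choice $A=\{z\}$ and F1 show that every other point of $S$ is farther than $(\varepsilon-\delta)/L\ge\varepsilon/(2L)$ from $z$. The choice $A=S$ gives one map for which all points of $S$ are $\delta$-zeros. ∎

We now define the potential function. Divide each side of $\Omega$ into $\lceil2LD/\delta\rceil$ equal parts, and let $X$ be the set of grid points. Then

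$$|X|\le(2+2LD/\delta)^l. \tag{3.1}$$

A *marked set* is a set $P$ of pairs $(z,\xi)$ with distinct points $z\in X$ and signed unit vectors $\xi\in\{\pm e_1,\dots,\pm e_l\}$. We say that $\mathcal E$ shatters $P$ if for every $A\subseteq P$ there is a *witness* $T\in\mathcal E$ with

$$\|T(z)\|\le\delta\quad\forall(z,\xi)\in A,\qquad \xi^\top T(z)>\varepsilon\quad\forall(z,\xi)\in P\setminus A. \tag{3.2}$$

The marks ensure that (3.2) is preserved under convex combinations of witnesses. The empty marked set is shattered exactly when $\mathcal E\ne\emptyset$.

At no extra cost, we allow the unknown map $T^*$ to lie in any one of several nonempty convex subsets $\mathcal F_1,\dots,\mathcal F_K$ of $\mathcal F$. The basic case is $K=1$ and $\mathcal F_1=\mathcal F$. For $\mathcal V\subseteq\mathcal F$ put

$$\mathcal P(\mathcal V):=\{(j,P):\mathcal V\cap\mathcal F_j\text{ shatters the marked set }P\},\qquad \Phi(\mathcal V):=|\mathcal P(\mathcal V)|.$$

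Note that $\mathcal V'\subseteq\mathcal V$ implies $\mathcal P(\mathcal V')\subseteq\mathcal P(\mathcal V)$. Finally, let

$$\mathcal V[z,v]:=\{T\in\mathcal V:\|T(z)-v\|\le\delta/2\}$$

be the set of maps compatible with the approximate value $v$ at $z$. It is convex if $\mathcal V$ is.

### 3.2. The algorithm and its complexity

**Algorithm 3.3** (Inexact Counting Method).

(S.0) Set $\mathcal V_0:=\mathcal F$ and $q:=0$.

(S.1) Choose $z^q\in X$ such that

$$\Phi(\mathcal V_q[z^q,v])\le\frac{l+1}{l+2}\,\Phi(\mathcal V_q)\qquad\text{whenever }\|v\|>\varepsilon+\delta/2.$$

(S.2) Obtain $v^q$ with $\|v^q-T^*(z^q)\|\le\delta/2$.

(S.3) If $\|v^q\|\le\varepsilon+\delta/2$, return $z^q$.

(S.4) Set $\mathcal V_{q+1}:=\mathcal V_q[z^q,v^q]$, increase $q$ by one, and go to (S.1).

The heart of the analysis is that (S.1) can always be carried out.

**Lemma 3.4.** *Let $\mathcal F$ be admissible and let $\mathcal V\subseteq\mathcal F$ be convex. Then there is $z\in X$ such that $\Phi(\mathcal V[z,v])\le\frac{l+1}{l+2}\Phi(\mathcal V)$ for all $v$ with $\|v\|>\varepsilon+\delta/2$.*

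*Proof.* Suppose not. Then for every $z\in X$ there is a vector $v(z)$ with

$$\|v(z)\|>\varepsilon+\delta/2,\qquad \Phi(\mathcal V[z,v(z)])>\frac{l+1}{l+2}\,\Phi(\mathcal V). \tag{3.3}$$

In particular, every set $\mathcal V[z,v(z)]$ is nonempty. Take the standard triangulation of the grid. Its vertex set is $X$, and its simplices have diameter at most $\delta/(2L)$. Extend $v$ to $\Omega$ by linear interpolation on each simplex.

Consider a simplex with vertices $z_0,\dots,z_l$, weights $\alpha_i\ge0$ summing to one, and maps $T_i\in\mathcal V[z_i,v(z_i)]$. For every point $y$ of the simplex, F1 gives

$$\Big\|\sum_i\alpha_iT_i(y)-\sum_i\alpha_iv(z_i)\Big\|\le L\cdot\frac{\delta}{2L}+\frac\delta2=\delta. \tag{3.4}$$

*Step 1: the map $v$ has a zero.* Fix $\bar T\in\mathcal F$. Let $y\in\partial\Omega$, and let $\alpha_i$ be its barycentric coordinates in a simplex containing it. By (3.4), for $s\in[0,1]$ the vector $(1-s)v(y)+s\bar T(y)$ is within $\delta$ of the value at $y$ of the map

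$$(1-s)\sum_i\alpha_iT_i+s\bar T\in\mathcal F.$$

By F2, this vector is not zero. Homotopy invariance yields $\deg(v,\Omega)=\deg(\bar T,\Omega)\neq0$. Hence there are a simplex with vertices $z_0,\dots,z_l$ and weights $\alpha_i\ge0$ summing to one such that

$$\sum_i\alpha_iv(z_i)=0. \tag{3.5}$$

*Step 2: many marked sets survive all $l+1$ answers.* Put $\mathcal W_i:=\mathcal V[z_i,v(z_i)]$ and $\mathcal Q:=\bigcap_{i=0}^l\mathcal P(\mathcal W_i)$. By (3.3), each $\mathcal P(\mathcal W_i)$ omits fewer than $\Phi(\mathcal V)/(l+2)$ elements of $\mathcal P(\mathcal V)$. Therefore

$$|\mathcal Q|>\frac{\Phi(\mathcal V)}{l+2}. \tag{3.6}$$

*Step 3: each of these sets can be enlarged.* Choose a signed unit vector $\xi_0$ with $\xi_0^\top v(z_0)>\varepsilon+\delta/2$. Then

$$\xi_0^\top T(z_0)>\varepsilon\qquad\forall\,T\in\mathcal W_0. \tag{3.7}$$

Thus $z_0$ is not a $\delta$-zero of any member of $\mathcal W_0$, and it occurs in no marked set counted in $\mathcal P(\mathcal W_0)$.

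Let $(j,P)\in\mathcal Q$. Then $P^+:=P\cup\{(z_0,\xi_0)\}$ is a marked set, and $(j,P^+)\notin\mathcal P(\mathcal W_0)$. We claim that $(j,P^+)\in\mathcal P(\mathcal V)$.

Let $A\subseteq P$. For each $i$ choose a witness $T_i\in\mathcal W_i\cap\mathcal F_j$ for $A$ as a subset of $P$. By (3.7), $T_0$ is also a witness for $A$ as a subset of $P^+$. The map $T:=\sum_i\alpha_iT_i$ belongs to the convex set $\mathcal V\cap\mathcal F_j$ and satisfies (3.2). Moreover, (3.4) with $y=z_0$ and (3.5) give $\|T(z_0)\|\le\delta$. Hence $T$ is a witness for the subset $A\cup\{(z_0,\xi_0)\}$ of $P^+$. This proves the claim.

So $(j,P)\mapsto(j,P^+)$ maps $\mathcal Q$ injectively into $\mathcal P(\mathcal V)\setminus\mathcal P(\mathcal W_0)$. With (3.3) and (3.6) we obtain

$$\Phi(\mathcal V)\ge\Phi(\mathcal W_0)+|\mathcal Q|>\frac{l+1}{l+2}\,\Phi(\mathcal V)+\frac1{l+2}\,\Phi(\mathcal V),$$

a contradiction. ∎

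We can now prove the main result.

**Theorem 3.5.** *Let $\mathcal F$ be admissible, and let $\mathcal F_1,\dots,\mathcal F_K$ be nonempty convex subsets with $d(\mathcal F_j)\le d$ for all $j$. (This holds if $k(\mathcal F_j)\le d$ for all $j$.) For every $T^*\in\bigcup_j\mathcal F_j$, Algorithm 3.3 returns a point $z$ with $\|T^*(z)\|\le\varepsilon+\delta$ after at most*

$$1+(l+2)\big(d\,l\ln(6+6LD/\delta)+\ln K\big)$$

*evaluations.*

*Proof.* All sets $\mathcal V_q$ are convex, so the algorithm is well defined by Lemma 3.4. They all contain $T^*$. If $T^*\in\mathcal F_j$, then $(j,\emptyset)\in\mathcal P(\mathcal V_q)$, and hence $\Phi(\mathcal V_q)\ge1$.

If $\mathcal F_j$ shatters a marked set, it shatters the underlying set of points. Such a marked set therefore has at most $d$ elements. Using (3.1) and $2l+1\le3^l$, we get

$$\Phi(\mathcal V_0)\le K(2l|X|+1)^d\le K(6+6LD/\delta)^{ld}.$$

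After $q$ iterations without termination,

$$1\le\Phi(\mathcal V_q)\le e^{-q/(l+2)}\Phi(\mathcal V_0),$$

which gives the bound. The accuracy follows from (S.2) and (S.3). ∎

Applied to a convex hull, the theorem turns lower bounds on complexity into lower bounds on the number of approximate solutions.

**Corollary 3.6.** *Let $\mathcal E$ be a set of maps with an admissible convex hull. Suppose that every deterministic method needs at least $Q$ evaluations, in the worst case over $\mathcal E$, to find a $2\varepsilon$-zero. Then some convex combination of members of $\mathcal E$ has at least*

$$\frac{Q-1}{l(l+2)\ln(6+6LD/\delta)}$$

*$\delta$-zeros with mutual distances larger than $\varepsilon/(2L)$.*

Admissibility is preserved when $\delta$ is decreased, and $\delta$ enters only through its logarithm. The approximate solutions being counted can thus be required to be far more accurate than the one being sought.

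The next example is an infinite-dimensional family with several solutions, whose members may have singular Jacobians.

*Example 3.7.* Let $l$ be even and identify $\mathbb R^l$ with $\mathbb C^{l/2}$. Let $T_0$ be holomorphic near $\Omega$ with $\deg(T_0,\Omega)=k\ge1$. Let $\mathcal F$ consist of all maps that are holomorphic near $\Omega$, are $L$-Lipschitz on $\Omega$, and satisfy the Rouché condition

$$\|T-T_0\|\le\|T_0\|-\varepsilon\quad\text{on }\partial\Omega.$$

Assume that this convex set is nonempty. Its members have degree $k$ and norm at least $\varepsilon$ on $\partial\Omega$. In particular $\varepsilon\le LD$, and $\mathcal F$ is admissible with

$$\delta:=\frac{\varepsilon}{2(k+1)}\Big(\frac{\varepsilon}{3LD}\Big)^k.$$

We claim that $k(\mathcal F)\le k$. Otherwise some $T\in\mathcal F$ has $\delta$-zeros $z^0,\dots,z^k$ that are mutually more than $\varepsilon/(2L)$ apart. For $i\ne j$ choose a complex coordinate $c=c(i,j)$ with $|z^i_c-z^j_c|>\varepsilon/(2L)$, and put

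$$p(z):=\sum_{i=0}^kT(z^i)\prod_{j\ne i}\frac{z_c-z_c^j}{z_c^i-z_c^j}.$$

On $\Omega$ we have $\|p\|\le(k+1)\sqrt2\,\delta\,(3LD/\varepsilon)^k<\varepsilon$. Hence $T-p$ has degree $k$ and at least $k+1$ zeros. This is impossible, because a holomorphic map without zeros on the boundary has at most as many zeros as its degree [13, Chap. 9].

Theorem 3.5 therefore finds a $2\varepsilon$-zero with $O(k^2l^2\log(3LD/\varepsilon))$ evaluations.

## 4. Convex families of games

We now apply Theorem 3.5 to the maps (2.1).

### 4.1. Boundedness

Conditions F2 and F3 follow from uniform versions of the classical existence assumptions. Suppose that there are constants $r,C>0$ and $\sigma\in(0,1]$ such that the following hold for all players of all games under consideration.

B1. If $g^\nu(x)\le\sigma\mathbf 1$, then $\|x^\nu\|\le r$.

B2. If $\|x^{-\nu}\|\le r$, then $g^\nu(\hat x^\nu,x^{-\nu})\le-\sigma\mathbf 1$ for some $\hat x^\nu$.

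B3. If $\|x\|\le r$, then $\|\nabla_{x^\nu}\theta_\nu(x)\|\le C$ and $\|g^\nu(x)\|\le C$.

Put $R:=r+C+2+(4rn(C+1)+2m)/\sigma$.

**Proposition 4.1.** *Let $G$ satisfy B1–B3, and let $\mu+\delta\le\sigma/2$. Then all $\delta$-zeros of $T_G$ lie in the interior of $\Omega=[-R,R]^l$, and $\deg(T_G,\Omega)=(-1)^m$.*

*Proof.* Let $(x,t)$ be a $\delta$-zero, and write $\lambda=\lambda(t)$ and $w=w(t)$. Then $g(x)\le(\mu+\delta)\mathbf 1$. Hence $\|x\|\le r$ and $\|w\|\le C+1$. Take $\hat x^\nu$ from B2; by B1 its norm is at most $r$. Convexity gives

$$\nabla_{x^\nu}g_i^\nu(x)^\top(\hat x^\nu-x^\nu)\le-\sigma-g_i^\nu(x)\le-\sigma/2+w_i^\nu.$$

Multiply the $\nu$th block of $F(x,\lambda)$ by $\hat x^\nu-x^\nu$ and use $\lambda_i^\nu w_i^\nu=\mu$. This yields

$$-2rn\delta\le2rnC-\frac\sigma2\sum_i\lambda_i^\nu+m\mu.$$

Since $|t_i|\le\max\{\lambda_i,w_i\}$, the first assertion follows.

For the degree we use three homotopies along which the zeros stay bounded. By excision, the degree may then be computed on any sufficiently large box.

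First replace $x^{-\nu}$ by $sx^{-\nu}$ in the data of player $\nu$, and move $s$ from $1$ to $0$. Conditions B1–B3 persist. At the end the players are decoupled, and there is $\hat x$ with $g(\hat x)\le-\sigma\mathbf 1$.

Next deform each $\theta_\nu$ linearly into $\frac12\|x^\nu-\hat x^\nu\|_2^2$. Conditions B1–B3 persist with $\max\{C,2r\}$ in place of $C$.

Finally replace $g$ by $g_s:=(1-s)g-s\sigma\mathbf 1$ for $s\in[0,1]$. At a zero, multiplication of $F$ by $\hat x-x$ gives

$$\|x-\hat x\|_2^2+\sigma\sum_i\lambda_i\le m\mu.$$

So $x$, $\lambda$, and $w=\mu\mathbf 1-g_s(x)$ remain bounded. The resulting map is $(x-\hat x,\ w(t)-(\sigma+\mu)\mathbf 1)$, whose degree is $(-1)^m$. ∎

Together with Theorem 3.5 and (2.2), this proves our main result for GNEPs.

**Theorem 4.2.** *Let $\mathcal G$ be a known convex family of games satisfying B1–B3. Let $\mu\ge0$, $0<\delta\le\varepsilon/2$, and $\mu+\delta\le\sigma/2$. Assume for every $G\in\mathcal G$ that*

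(a) *$T_G$ is $L$-Lipschitz on $[-R,R]^l$;*

(b) *every set of $\delta$-zeros of $T_G$ with mutual distances larger than $\varepsilon/(2L)$ has at most $k$ elements.*

*Then, for every game in $\mathcal G$, Algorithm 3.3 yields $(x,\lambda)$ with $\lambda\ge0$ and $V(x,\lambda)\le2\varepsilon+2\sqrt\mu$ after at most*

$$1+k\,l(l+2)\ln(6+12LR/\delta)$$

*evaluations.*

*Remark 4.3.* (a) For $\mu=0$, assumption (b) counts approximate KKT points. With shared constraints these usually form a continuum [9]. One may then take $\mu>0$ and count approximate centers instead.

(b) The players need not disclose their data to one another. In each iteration it suffices that each player announce his block of $T_G(z^q)$, rounded to multiples of $\delta$. Since $T_G$ has a zero, its values on the box are bounded by $2LR$. An iteration therefore requires $O(l\log(2+LR/\delta))$ bits of communication.

### 4.2. Nonsingularity conditions

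We turn to games with $C^2$ data that satisfy the hypotheses of [8, Theorem 4.10]. With $Z_I:=\{(x,\lambda,w):\lambda>0,\ w>0,\ g(x)+w>0\}$, these are as follows.

N1. $JH$ is nonsingular on $Z_I$.

N2. $\|\max\{0,g(x)\}\|\to\infty$ as $\|x\|\to\infty$.

N3. For all $x$ and $\nu$ there is $d^\nu$ with $\nabla_{x^\nu}g_i^\nu(x)^\top d^\nu<0$ whenever $g_i^\nu(x)\ge0$.

The proof of that theorem shows that, under N2 and N3, $H$ is unbounded along every unbounded sequence in $Z_I$. Conditions B1–B3 are not needed for the next result.

**Theorem 4.4.** *Let $0<\mu\le1$, and let $\mathcal G$ be a known convex family of games with $C^2$ data satisfying N1–N3. Put $U_G:=\{z:\|T_G(z)\|\le\mu/2\}$. Let $\Omega$ be a box with sides at most $D$. Suppose, for all $G\in\mathcal G$, that $U_G\subseteq\operatorname{int}\Omega$, that $T_G$ is $L$-Lipschitz on $\Omega$, and that $\|JT_G(z)^{-1}\|\le\kappa$ on $U_G$.*

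*Then the maps $T_G$ form an admissible family of multiplicity one for $\varepsilon=\mu$ and $\delta=\mu/(4L\kappa)$. A point with $V(x,\lambda)\le4\sqrt\mu$ is found after at most*

$$1+l(l+2)\ln\big(6+24L^2\kappa D/\mu\big)$$

*evaluations.*

*Proof.* Fix $G$ and put $Y:=\mathbb R^n\times(0,\infty)^{2m}$. The substitution $w\mapsto w-\max\{0,-g(x)\}$ maps $Z_I$ homeomorphically onto $Y$, so $Z_I$ is connected. By N1, $H:Z_I\to Y$ is a local diffeomorphism.

This map is also proper. If the images of a sequence converge in $Y$, then the sequence is bounded by the fact quoted above. Its accumulation points satisfy $\lambda\circ w>0$ and $g(x)+w>0$, so they lie in $Z_I$. Hence $H$ is a covering of the convex set $Y$, and therefore a diffeomorphism.

For $b=(b_1,b_2)$ with $\|b\|<\mu$, the equation $T_G(x,t)=b$ is equivalent to

$$H(x,\lambda(t),w(t))=(b_1,\ b_2+\mu\mathbf 1,\ \mu\mathbf 1)\in Y.$$

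It thus has a unique solution, which is a $C^1$ function of $b$. This function is $\kappa$-Lipschitz on the cube $\|b\|\le\mu/2$.

In particular, $T_G$ has exactly one zero, and this zero is regular, so F3 holds. Since $L\kappa\ge1$, we have $\delta\le\mu/4$, so F2 holds. Any two $\delta$-zeros are at most $2\kappa\delta=\varepsilon/(2L)$ apart, so the multiplicity is one. Theorem 3.5 and (2.2) complete the proof. ∎

Only the logarithm of $\kappa$ matters, so a crude estimate suffices. Let

$$B:=J_xF+E\operatorname{diag}(\lambda_i/w_i)\,Jg$$

be the reduced Newton matrix. We have $\partial\lambda_i/\partial t_i=\lambda_i/(\lambda_i+w_i)$ and $\partial w_i/\partial t_i=-w_i/(\lambda_i+w_i)$. Taking a Schur complement gives

$$|\det JT_G|=|\det B|\prod_{i=1}^m\frac{\mu}{\lambda_i^2+\mu}.$$

Suppose that $\Omega=[-R,R]^l$ for some $R$, so that $\lambda_i\le R+1$, and that $|\det B|\ge\Delta>0$ on $U_G$. The cofactors of $JT_G$ are at most $L^{l-1}$ in absolute value. We may therefore take

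$$\kappa=l\,L^{l-1}\Delta^{-1}\big((R+2)^2/\mu\big)^m. \tag{4.1}$$

The sufficient condition for N1 in [8, Theorem 4.6] is that $J_xF$ be nonsingular and that $M=Jg\,(J_xF)^{-1}E$ be a $P_0$-matrix. In that case

$$|\det B|=|\det J_xF|\,\det\big(I+\operatorname{diag}(\lambda_i/w_i)M\big)\ge|\det J_xF|,$$

so any positive lower bound for $|\det J_xF|$ serves as $\Delta$.

The set of all games satisfying N1–N3 is not convex, and Theorem 4.4 concerns only its convex subsets. The following example uses exponentially many such subsets at once.

*Example 4.5.* Each player controls one variable $x_\nu$, subject to

$$a_\nu(x^{-\nu})\le x_\nu\le b_\nu(x^{-\nu}).$$

Fix $\sigma\in(0,1]$ and $C_0\ge1$. Let $\mathcal G$ consist of all such games with $C^2$ data for which

$$-1\le a_\nu,\qquad a_\nu+2\sigma\le b_\nu\le1,\qquad \partial_\nu^2\theta_\nu\ge\sigma,$$

and for which $\partial_\nu\theta_\nu(0)$ and all derivatives $\partial_\tau\partial_\nu\theta_\nu$, $\partial_\tau a_\nu$, $\partial_\tau b_\nu$ are bounded by $C_0$ in absolute value. This family is convex. It satisfies N2, N3, and B1–B3 with $r=2$ and $C=3NC_0$. Its maps are Lipschitz with $L=NC_0+2$.

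Consider a network $s=(s_{\nu\tau})_{\nu\neq\tau}$ with entries in $\{-1,0,1\}$ in which no directed cycle has a positive product of signs. Let $\mathcal G_s$ be the convex subfamily in which, for $\tau\ne\nu$, each of

$$-\partial_\tau\partial_\nu\theta_\nu,\qquad\partial_\tau a_\nu,\qquad\partial_\tau b_\nu$$

is everywhere a nonnegative multiple of $s_{\nu\tau}$. The interactions may be strong, so these games need be neither monotone nor contractive.

Row $\nu$ of $B$ is the gradient of $\partial_\nu\theta_\nu$ plus positive multiples of $e_\nu-\nabla a_\nu$ and $e_\nu-\nabla b_\nu$. Hence $B_{\nu\nu}\ge\sigma$, and $-B_{\nu\tau}$ is a nonnegative multiple of $s_{\nu\tau}$. As in [5], every term in the permutation expansion of $\det B$ is then nonnegative, because a cycle contributes the factor $-\prod(-B_{\nu\tau})\ge0$. Thus $\det B\ge\sigma^N$. Since $|\det JH|=|\det B|\prod_iw_i$, condition N1 holds.

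Let $0<\mu\le\sigma/3$. By Proposition 4.1, Theorem 4.4, and (4.1), the maps of $\mathcal G$ form an admissible family in which each $\mathcal G_s$ has multiplicity one. There are at most $K=3^{N^2}$ networks. Theorem 3.5 now gives a point with $V\le4\sqrt\mu$ after

$$O\big(N^3\log(NC_0/(\sigma\mu))\big)$$

evaluations, for every game in $\bigcup_s\mathcal G_s$ and without knowledge of its network.

## 5. Lower bounds

We finally show that the factor $k$ is needed, and that few solutions do not help without convexity of the family. The construction hides a path, as in [12], and turns an equation into a game by letting one player imitate the other, as in [14].

**Theorem 5.1.** *Let $\varepsilon=1/40$, $\delta=1/80$, and $L=8$. For every integer $J\ge2$ there is a finite set $\mathcal E$ of two-player games with $n=4$ and $m=0$ such that*

(a) *every game in $\mathcal E$ has exactly one solution;*

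(b) *the maps $T_G$, $G\in\operatorname{conv}\mathcal E$, form an admissible family of multiplicity $O(J)$ on a box with sides at most $2J+4$;*

(c) *every deterministic method that finds a point with $V\le2\varepsilon$ for all games in $\mathcal E$ needs more than $(J-2)/4$ exact evaluations for one of them.*

*Proof.* Let $\Omega_0:=[0,J]\times[-J-1,J+1]$ and $\phi(u):=\max\{0,1-|u|\}$. A *path* is a continuous function $\gamma:[0,J]\to\mathbb R$ with $\gamma(0)=0$ and slope $1$ or $-1$ between consecutive integers. For a path $\gamma$ and $e\in\{1,\dots,J\}$ define, at $(s,y)\in\Omega_0$,

$$u:=y-\gamma(s),\qquad c:=\min\{1,\max\{0,e-s\}\},\qquad f:=c\,\phi(u),\qquad S_{\gamma,e}:=(1-2f,\ uf).$$

The function $f$ is $3$-Lipschitz, and $S=S_{\gamma,e}$ is $6$-Lipschitz. Extend $S$ to $\mathbb R^2$ by composing it with the projection onto $\Omega_0$. The associated game has variables $x^1,x^2\in\mathbb R^2$ and costs

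$$\theta_1=\tfrac12\|x^1-x^2\|_2^2+S(x^2)^\top x^1,\qquad\theta_2=\tfrac12\|x^1-x^2\|_2^2.$$

Thus $T_G(x)=(x^1-x^2+S(x^2),\ x^2-x^1)$ is $8$-Lipschitz, and

$$\|x^1-x^2\|\le\|T_G(x)\|,\qquad\|S(x^2)\|\le2\|T_G(x)\|. \tag{5.1}$$

(a) The equation $S=0$ means $f=1/2$ and $u=0$. Its only solution is the interior point $(e-\frac12,\gamma(e-\frac12))$, which proves (a). More generally, $\|S(s,y)\|\le1/10$ gives $0.45\le f\le0.55$ and $|u|\le2/9$, and hence $0<c<1$. Therefore

$$\|S(s,y)\|\le1/10\quad\Longrightarrow\quad e-1<s<e. \tag{5.2}$$

(b) All maps $S_{\gamma,e}$ agree on $\partial\Omega_0$. They equal $(1,0)$ on three sides, and they wind once around the origin along the side $s=0$. By (5.2), their norm exceeds $1/10$ on that side too.

Let $\Omega_1$ be $\Omega_0$ enlarged by one in every direction, and let $\Omega:=\Omega_1\times\Omega_0$. Then (5.1) gives F2 for all convex combinations. Adding the second block of $T_G$ to the first gives $(S(x^2),x^2-x^1)$. This is homotopic, without zeros on $\partial\Omega$, to $(S(x^2),-x^1)$. So the degree is $\pm1$.

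Consider a convex combination of the games, and let $\bar f$ be the corresponding combination of the functions $f$. It is nonnegative and $3$-Lipschitz, and its integral over $\Omega_0$ is at most $J$. Around any point where $\bar f\ge0.45$, we have $\bar f\ge0.3$ on the part of the square of radius $1/20$ that lies in $\Omega_0$. Only $O(J)$ such squares can be disjoint. Hence $\{\bar f\ge0.45\}$ is covered by $O(J)$ squares of radius $1/10$.

By (5.1), a $\delta$-zero has $x^2$ in this set and $x^1$ within $\delta$ of $x^2$. So the $\delta$-zeros are covered by $O(J)$ unit cubes in $\mathbb R^4$. Each cube contains a bounded number of points that are mutually more than $\varepsilon/(2L)$ apart. This proves (b).

(c) An evaluation of the game reveals only the value of $S$ at one point $(s,y)\in\Omega_0$. With this evaluation we *block* the at most four integer points $(\lceil s\rceil,i)$ with $|i-y|<2$. If a path avoids these points, then $S(s,y)=(1,0)$.

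Call an integer $h\ge0$ *clear* if, for every integer $j\ge1$, at most $j$ blocked points have their first coordinate in $(h,h+j]$. If $h$ is clear, every path on $[0,h]$ extends to $[0,J]$ without meeting a blocked point after time $h$. Indeed, a nonempty finite set of integers has at least one more neighbor than it has elements. By induction, at least $1+j-b_j\ge1$ positions are reachable at time $h+j$, where $b_j$ is the number of blocked points with first coordinate in $(h,h+j]$.

An adversary maintains a clear time $h$ and a path on $[0,h]$, starting with $h=0$. When an evaluation at $(s,y)$ is requested, it proceeds as follows.

1. It chooses an extension $\gamma$ that avoids the previously blocked points after time $h$.
2. It blocks the new points, moves $h$ to the first clear time not smaller than $h$, and fixes $\gamma$ up to that time.
3. If $s\le h$, it answers with the value given by $\gamma$ and $c=1$. Otherwise it answers $(1,0)$.

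By induction, all answers are correct for $S_{\gamma,e}$ whenever $e\ge h+1$ and $\gamma$ extends the fixed path while avoiding the blocked points after time $h$.

No time before $h$ is clear. Starting from $0$, we can therefore cover $(0,h]$ by consecutive disjoint intervals, each containing more blocked points than its length. After $Q$ evaluations this gives $h\le4Q$.

If $4Q\le J-2$, then both $e=J-1$ and $e=J$ are consistent with all answers. By (5.1) and (5.2), no point satisfies $V\le1/20$ for both games. ∎

For $\operatorname{conv}\mathcal E$, Theorem 3.5 gives $O(J\log J)$ evaluations, while $\Omega(J)$ are necessary. The dependence on the multiplicity in (1.2) is thus optimal up to the logarithm. The nonconvex set $\mathcal E$ itself has unique solutions and still requires a number of evaluations exponential in $\log(LD/\delta)$.

*Remark 5.2.* The main theorem finds one solution, and it cannot be strengthened to find all of them. On $[-1,2J+1]$ consider

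$$T_j(z):=\min\{z,1\}-\tfrac32\phi(z-2j),\qquad j=1,\dots,J.$$

Every convex combination has at most three zeros, since at most one weight can reach $2/3$. Yet finding a zero other than $z=0$ takes $J-1$ evaluations in the worst case.

We have not determined whether assumption (b) of Theorem 4.2 can be replaced by a bound on the number of exact solutions alone. Nor do we know for which families step (S.1) can be carried out in polynomial time.
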